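# Learning Unnormalized Statistical Models at an Additive Cost for the Noise Distribution

Claude

*Autonomous unpublished manuscript*

## Abstract

The likelihood of an unnormalized model can be maximized with samples from a noise distribution. Under the Polyak-Łojasiewicz (PL) condition, the guarantee of Jiang et al. (2023) multiplies the condition number by the variance that this distribution induces. We show that the two costs can be added instead. Our method pays the cost of stochastic gradient descent with exact model samples, plus a noise-dependent term in which the smoothness constant appears only logarithmically. Every evaluation of the model is counted. The assumptions are weaker than those of Jiang et al., and the importance weights may have infinite variance. We prove that the noise-dependent term is optimal up to logarithms under directional moment bounds. We also prove that the local stability of the model, on which the additive bound rests, cannot be dropped even in logarithmic dimension.

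## 1 Introduction

We study maximum likelihood estimation for a density $p_\theta(x)=p_0(x;\theta)/Z(\theta)$, where $\theta\in\mathbb R^d$ and the partition function $Z(\theta)=\int p_0(x;\theta)\,dx$ is intractable. Given data $\mathcal D_n=\{x_1,\dots,x_n\}$, the objective is
$$
\mathcal L(\theta)=h(\theta)+\log Z(\theta),\qquad h(\theta)=-\frac1n\sum_{i=1}^n\log p_0(x_i;\theta).
$$

For a noise distribution $q$, let $g_\theta=p_0(\cdot;\theta)/q$, so that $Z=\mathbb E_qg_\theta$. Jiang et al. (2023) use this identity to treat $\mathcal L$ as a compositional objective. They analyze their method, MECO, under the following conditions.

> **(J)** $Z$ is Lipschitz and smooth, and $h$ is smooth. The ratio $g_\theta$ is at least a positive constant, which is their condition for the logarithm to be Lipschitz and smooth. The one-sample estimates of $Z$, $\nabla Z$ and $\nabla h$ have variances at most $\sigma_g^2$, $\zeta_g^2$ and $\zeta_h^2$.

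Their main result, Theorem 4, concerns $\mu$-PL objectives. For $\mu\le1$, it reaches expected gap $\epsilon$ in
$$
O\left(\frac1{\mu\sqrt\epsilon}+\frac{\sigma_g^2+\zeta_g^2+\zeta_h^2}{\mu^2\epsilon}\right)\tag{1}
$$
iterations. One factor $1/\mu$ in the second term comes from the condition number $\kappa$. It multiplies variances that can be exponentially large, or infinite, when $q$ is far from the model. Jiang et al. point out that one would like to take $q=p_\theta$, but that this is impractical and falls outside their analysis. This leads to the question: *can a fixed noise distribution attain the rate of exact model sampling, and at what extra cost?*

Our contributions are as follows.

1. **The extra cost is additive** (Theorem 1). Let $\tau^2$ bound the gradient variance in each direction under sampling from a nearby model, and let $\rho\tau^2$ bound it under sampling from $q$. Up to logarithms, the leading term of the complexity improves from
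$$
\kappa\rho\cdot\frac{d\tau^2}{\mu\epsilon}\qquad\text{to}\qquad(\kappa+\rho)\cdot\frac{d\tau^2}{\mu\epsilon}.
$$
The theorem also covers importance weights with no finite moment beyond the first. Under (J) alone, it sharpens (1) up to logarithms (Corollary 2).

2. **Two lower bounds hold for all algorithms.** The noise-dependent term above is optimal (Theorem 2). Without local stability, the cost of the noise is multiplied by at least $\sqrt\kappa$, already in logarithmic dimension (Theorem 3).

3. **Gaussian mean estimation is covered.** This example violates (J). We obtain a guarantee whose leading exponent is half that of the variance (Proposition 1).

## 2 Related Work

### 2.1 Noise-contrastive Estimation

Noise-contrastive estimation (Gutmann & Hyvärinen, 2012) fits the model by classifying data against noise. Liu et al. (2022) show that its loss becomes very flat when the two distributions are far apart. We study the cost of the same mismatch for the likelihood itself.

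### 2.2 Other Methods for Learning Unnormalized Models

Monte Carlo maximum likelihood (Geyer & Thompson, 1992) reuses samples from a reference model at nearby parameters. Carmon et al. (2021) use a related idea for a softmax of finitely many convex losses: they compute sampling weights once per small ball.

Chatterjee & Diaconis (2018) and Block & Shetty (2026) determine the sample size of a single importance sampling estimate without a variance bound. Our Definition 1 is a version of the integrated coverage of Block & Shetty.

### 2.3 Stochastic Compositional Optimization

MECO builds on NASA (Ghadimi et al., 2020). Under the PL condition, RECOVER (Qi et al., 2021) and SMVR (Jiang et al., 2022) attain $O(\mu^{-1}\epsilon^{-1}+\mu^{-3/2}\epsilon^{-1/2})$. Jiang et al. (2026) obtain the same leading term for single-level STORM. These results need finite variance and mean-square Lipschitz sample gradients. We assume neither under $q$.

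Without the latter condition, the closest result is due to Ou & Wang (2026). For unbiased gradient oracles of total variance $\sigma^2$, they show that the optimal stochastic term is $\widetilde\Theta(\kappa\sigma^2/(\mu\epsilon))$ when the dimension is a large enough polynomial in the problem parameters. They remove the factor $\kappa$ for $d\le3$, but their finite-variance bounds keep it for $d\ge5$. They also treat moments of order $\alpha\in(1,2)$. We remove $\kappa$ from the part of the variance caused by importance weights, a structure that a generic oracle does not expose.

## 3 The Proposed Method

We assume that $p_0$ and $q$ are positive, that $p_0$ is continuously differentiable in $\theta$, and that $Z$ can be differentiated under the integral. A *value evaluation* returns $p_0(x;\theta)$ at one pair $(x,\theta)$. A *gradient evaluation* also returns $\nabla_\theta p_0(x;\theta)$.

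The method keeps an anchor $\theta'$ and $k$ independent *pools*. A pool consists of $P$ independent samples from $q$, stored with their values $p_0(x;\theta')$. It is drawn and evaluated only when first used.

To estimate the gradient at $\theta$ from one pool, draw $\tilde z_1,\dots,\tilde z_b$ independently from the pool, with probabilities proportional to $g_{\theta'}$. Draw $z_1,\dots,z_b$ independently from $\mathcal D_n$, and set
$$
y=-\frac1b\sum_{i=1}^b\nabla\log p_0(z_i;\theta)+\frac{\sum_i\nabla p_0(\tilde z_i;\theta)/p_0(\tilde z_i;\theta')}{\sum_i p_0(\tilde z_i;\theta)/p_0(\tilde z_i;\theta')}.\tag{2}
$$
A poor noise distribution makes $P$ large, but it will not affect $b$.

We combine an odd number $m$ of such estimates by
$$
v\in\arg\min_{y}\ \sup_{\|u\|=1}\ \operatorname*{median}_{j\le m}|\langle u,y_j-y\rangle|.\tag{3}
$$
Finally, we round each step to a lattice. This limits the number of points that the method can visit, so that the pools can be reused without overfitting.

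**Algorithm 1** Maximum likelihood with resampled pools

**Input:** initial point $\theta_1$, constants $\Delta,\epsilon,L,\mu,\ell$ with $\kappa=L/\mu$, and sizes $k,m,P(D),b(D)$.

1. Set $D=\Delta$ and $\theta=\theta'=\theta_1$, and open $k$ pools.
2. **While** $D>\epsilon$:
   - Set $\gamma=\sqrt{\mu D}/16$ and $\eta=\gamma/L$.
   - Compute $y_1,\dots,y_m$ by (2), each from an independently and uniformly chosen pool. Compute $v$ by (3).
   - If $\|v\|\le13\gamma$, or if $\lfloor512\kappa\rfloor$ moves have been made with this $D$, halve $D$. Otherwise add to $\theta$ the point of $(\eta/\sqrt d)\mathbb Z^d$ nearest to $-\eta v/\|v\|$.
   - If $D$ has changed or $\|\theta-\theta'\|>\ell$, set $\theta'=\theta$ and replace the pools by $k$ new ones.
3. **Return** $\theta$.

**Difference from MECO:** MECO uses a single fresh noise sample per iteration, so it pays for the mismatch throughout its run. Algorithm 1 uses batches and more memory, and pays for the mismatch only when it fills a pool.

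**Origin of the ingredients:** The resampling step is due to Rubin (1988), and the use of an anchor follows the works in Section 2.2. The estimator (3) and its analysis follow Lugosi & Mendelson (2019). Counting the possible queries to justify reuse is standard in adaptive data analysis (Dwork et al., 2015).

## 4 Theoretical Analysis

We state the assumptions, then the upper bounds, and then the lower bounds. All proofs are in the appendix. The notation $\widetilde O$ hides powers of logarithms of $\kappa$, $\Delta/\epsilon$ and $1/\delta$.

### 4.1 Assumptions on the Model

Write $\mathcal L^*=\inf\mathcal L$ and $\Theta(D)=\{\theta:\mathcal L(\theta)-\mathcal L^*\le D\}$.

**Assumption 1.** $\mathcal L$ is $L$-smooth, $\theta_1\in\Theta(\Delta)$, and $\|\nabla\mathcal L\|^2\ge2\mu(\mathcal L-\mathcal L^*)$ on $\Theta(\Delta)$, where $0<\mu\le L$.

To treat total and directional variances together, fix $r\in[1,d]$ and consider the linear maps
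$$
\mathcal A_r=\{u^\top:\|u\|=1\}\cup\{r^{-1/2}I\}.
$$
For a centered vector $Y$ with covariance $\Sigma$,
$$
\sup_{A\in\mathcal A_r}\mathbb E\|AY\|^2=\max\{\|\Sigma\|,\operatorname{tr}\Sigma/r\}.
$$
This is the total variance when $r=1$ and the largest directional variance when $r=d$.

**Assumption 2.** There are $\ell\in[0,\infty]$ and $\tau\ge0$ such that, for all $A\in\mathcal A_r$ and all $\theta,\theta'\in\Theta(\Delta)$ with $\|\theta-\theta'\|\le\ell$,
$$
\int\frac{p_\theta^2}{p_{\theta'}}\le2,\qquad\int\frac{\|A\nabla p_\theta\|^2}{p_{\theta'}}\le\tau^2,\qquad\mathbb E_{z\sim\mathcal D_n}\|A(\nabla\log p_0(z;\theta)+\nabla h(\theta))\|^2\le\tau^2 .
$$

**Remark:** Neither assumption involves $q$. For $\ell=0$, Assumption 2 only bounds the Fisher information and the variance of the data gradients. If $\log p_0$ is $G$-Lipschitz in $\theta$, then $p_\theta/p_{\theta'}\le e^{2G\|\theta-\theta'\|}$. The assumption then holds with $r=1$, $\ell=1/(3G)$ and $\tau^2=2G^2$.

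The noise distribution enters through the ratio $w_\theta=p_\theta/q$. Fix $c_0=10^{-3}$.

**Definition 1.** For a vector-valued function $Y$, let
$$
\mathcal N(Y)=\inf\left\{t>0:\ \mathbb E_q\min\{\|Y\|^2/t,\ \|Y\|\}\le c_0^2\right\}.
$$
The *sampling cost* of $q$ at gap $D$ is
$$
N(D)=\sup_{\theta\in\Theta(D),\,A\in\mathcal A_r}\max\left\{\mathcal N(w_\theta),\ \mathcal N\left(\frac{16A\nabla w_\theta}{\sqrt{\mu D}}\right)\right\}.
$$

**Remark:** Suppose that $\Theta(\Delta)$ is compact and that $\theta\mapsto(p_\theta,\nabla p_\theta)$ is continuous in $L^1$. Then $\{(w_\theta,\nabla w_\theta)\}$ is compact in $L^1(q)$, and hence uniformly integrable. In this case $N(D)$ is finite for every positive $q$.

### 4.2 The Convergence of the Proposed Method

For $0<\epsilon<\Delta$ and $\delta\in(0,1)$, define
$$
S=\lceil\log_2(\Delta/\epsilon)\rceil,\qquad\Delta_s=2^{-s}\Delta,\qquad\Lambda=\log(1026\kappa S/\delta).
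$$
Let $m$ be the least odd integer with $m\ge400r+50\Lambda$, and set
$$
k=\lceil400d\log(3200\kappa)+50\Lambda\rceil,\qquad P(D)=\lceil N(D)\rceil,\qquad b(D)=\left\lceil c_0^{-2}\left(1+\frac{256\tau^2}{\mu D}\right)\right\rceil.
$$
Any upper bound on $N(D)$ may be used in its place.

**Theorem 1.** *Under Assumptions 1 and 2, Algorithm 1 returns a point of $\Theta(\epsilon)$ with probability at least $1-\delta$. The number of gradient evaluations is*
$$
O\left(\kappa m\left(S+\frac{\tau^2}{\mu\epsilon}\right)\right),\tag{4}
$$
*which does not depend on $q$. The number of additional value evaluations is*
$$
O\left(\sum_{s=0}^{S-1}\min\left\{\kappa m,\ k\left(1+\frac{\sqrt{\Delta_s/\mu}}{\ell}\right)\right\}N(\Delta_s)\right).\tag{5}
$$
*If $\delta=c\epsilon/(\kappa\Delta)$ for a small absolute constant $c$, the expected gap is at most $2\epsilon$.*

To simplify (5), let
$$
N_0=\sup\mathcal N(w_\theta),\qquad N_\epsilon=\sup\mathcal N\big(16A\nabla w_\theta/\sqrt{\mu\epsilon}\big),
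$$
with suprema over $\theta\in\Theta(\Delta)$ and $A\in\mathcal A_r$.

**Corollary 1.** *If $\epsilon\le\mu\ell^2$, the total number of evaluations is*
$$
\widetilde O\left(\frac{\kappa r\tau^2}{\mu\epsilon}+dN_\epsilon+T_0\right),\qquad T_0=\kappa r+dN_0\left(1+\frac{\sqrt{\Delta/\mu}}{\ell}\right).\tag{6}
$$
*Suppose also that, for some $\alpha\in(1,2]$,*
$$
\mathbb E_q\|A\nabla w_\theta\|^\alpha\le\sigma^\alpha\qquad\text{for all }\theta\in\Theta(\Delta),\ A\in\mathcal A_r.\tag{7}
$$
*Then $N_\epsilon=O_\alpha\big((\sigma/\sqrt{\mu\epsilon})^{\alpha/(\alpha-1)}\big)$.*

**Remark:** The start-up cost $T_0$ does not depend on $\epsilon$. The first term of (6) is the usual rate of stochastic gradient descent with total variance $r\tau^2$.

For $\alpha=2$ and $r=d$, the leading terms are $d(\kappa\tau^2+\sigma^2)/(\mu\epsilon)$. On this class the total variance under $q$ can be $d\sigma^2$, so the product bounds in (1) and Section 2.3 are of order $\kappa d\sigma^2/(\mu\epsilon)$. The gain is a factor $\min\{\kappa,\sigma^2/\tau^2\}$, up to logarithms. If only total variances are bounded ($r=1$), the total count improves when $d\ll\kappa$, while (4) is free of both $q$ and $d$.

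The next result needs no assumption beyond those of Jiang et al. As in (1), we treat $\Delta$, the lower bound on $g_\theta$, and the Lipschitz and smoothness constants as fixed.

**Corollary 2.** *Assume (J) and the $\mu$-PL condition. Then Assumptions 1 and 2 hold with $r=1$ and $\ell\asymp1/(1+\zeta_g)$. The total number of evaluations is*
$$
\widetilde O\left(\frac1\mu+\frac{\min\{1,\sigma_g^2\}+\zeta_g^2+\zeta_h^2}{\mu^2\epsilon}+\min\left\{\frac1\mu,\ d\left(1+(1+\zeta_g)\sqrt{\epsilon/\mu}\right)\right\}\frac{\sigma_g^2}{\mu\epsilon}\right).
$$

**Remark:** Up to logarithms, this is never worse than (1). The term $1/(\mu\sqrt\epsilon)$ disappears. For small $\epsilon$, a large $\sigma_g^2$ is multiplied by $\min\{1/\mu,d\}$ in place of the extra factor $1/\mu$.

### 4.3 Choosing the Noise Distribution

By Theorem 1, $q$ should be chosen to make $N(D)$ small. The most accurate stage involves only models in $\Theta(2\epsilon)$. Regions of small enough model probability need not be covered well. Indeed, suppose $\log p_0$ is $G$-Lipschitz in $\theta$, so that $\|\nabla w_\theta\|\le2Gw_\theta$. Splitting at $w_\theta=M$ in Definition 1 shows that, for a small absolute constant $c$,
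$$
\sup_{\theta\in\Theta(D)}\Pr_{p_\theta}(w_\theta>M)\le c\min\left\{1,\frac{\sqrt{\mu D}}G\right\}\quad\Longrightarrow\quad N(D)=O\left(M+\frac{MG^2}{\mu D}\right).
$$

We next show that the dependence on $q$ is unavoidable. The lower bounds apply to every randomized algorithm that knows $q$ and the data and evaluates the model at adaptively chosen pairs $(x,\theta)$. This includes methods that reuse samples or adapt their noise distribution.

We say that an algorithm *fails* on a family if, for some member, its output has gap at least $8\epsilon$ with probability at least $1/7$. Its expected gap then exceeds $\epsilon$. Below, $c$ and $C$ denote positive absolute constants.

**Theorem 2.** *Let $d\ge1$, $\mu>0$, $\epsilon\le c$, $\alpha\in(1,2]$ and $\sigma\ge114\sqrt{\mu\epsilon}$. There is a family satisfying (J), (7) and Assumptions 1 and 2 with*
$$
L=3\mu,\quad\Delta=400\epsilon,\quad r=d,\quad\ell=\infty,\quad\tau^2=2\mu,\quad N_0\le C,
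$$
*on which every algorithm fails if it makes at most*
$$
\frac d{32}\left(\frac{\sigma}{114\sqrt{\mu\epsilon}}\right)^{\alpha/(\alpha-1)}
$$
*evaluations.*

**Remark:** For $r=d$, the noise term in Corollary 1 is therefore optimal up to logarithms, and so is the whole bound whenever that term dominates. With finite variance, this happens for $\sigma^2\ge\kappa\tau^2$ and small $\epsilon$.

One may ask whether the additive bound is merely an effect of low dimension. The next theorem shows that it is not.

**Theorem 3.** *Let $L/\mu=\kappa\ge C$, let $\epsilon\le1$, and let $M\ge1$ be an integer. In dimension $d=O(\log(\kappa M))$ there is a family satisfying (J) and Assumptions 1 and 2 with*
$$
\Delta=20\epsilon,\quad r=1,\quad\ell=0,\quad\tau^2\le CL,\quad N(D)\le CM\ \text{ for }D\ge\epsilon,
$$
*on which every algorithm fails if it makes at most $c\sqrt\kappa\,M$ evaluations.*

**Remark:** Take $M=\lceil\kappa^2/\epsilon\rceil$. If the same constants held with $\ell=\sqrt{\epsilon/\mu}$, Theorem 1 would give a cost of $M$ times logarithmic factors. Thus bounded Fisher information alone does not yield an additive bound.

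## 5 Case Study: Gaussian Mean Estimation

We revisit the example of Liu et al. (2022) and Jiang et al. (2023). Let $p_0(x;\theta)=e^{\theta x-x^2/2}$, and let $q$ be Gaussian with mean $\theta_q$ and variance 1. Conditions (J) fail, because $Z(\theta)=\sqrt{2\pi}e^{\theta^2/2}$ is not Lipschitz and $g_\theta$ is not bounded away from zero.

Let $R=\max_{\theta\in\Theta(\Delta)}|\theta-\theta_q|$, and let $\hat s^2$ be the empirical variance of the data.

**Proposition 1.** *For $\epsilon\le1$, Algorithm 1 reaches gap $\epsilon$ with probability at least $1-\delta$ using $\widetilde O((1+\hat s^2)/\epsilon)$ gradient evaluations and*
$$
\widetilde O\left(\epsilon^{-1}\exp\left(R^2/2+R\sqrt{\log(C/\epsilon)}\right)\right)
$$
*value evaluations.*

**Remark:** On the same set, $\sup_\theta\mathbb E_q|\nabla w_\theta|^2=(1+R^2)e^{R^2}$. A bound proportional to the variance therefore has twice the leading exponent. Our exponent $R^2/2$ is the largest value of $\mathrm{KL}(p_\theta\|q)$ on this set, in agreement with Chatterjee & Diaconis (2018).

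## 6 Conclusion

For locally stable models, a fixed noise distribution attains the rate of exact model sampling at an additive cost. This cost is optimal up to logarithms under directional moment bounds.

Several questions remain open. We have not shown that the first and third terms of (6) are optimal, or that the factor $d$ is needed when only total variances are bounded. The method needs bounds on the problem constants. Our counts concern model evaluations: for $r=1$, Appendix A.1 gives a simple polynomial-time substitute for (3), but we make no running-time claim for general $r$.

## A Analysis

### A.1 Proof of Theorem 1

We begin with three supporting lemmas. A bar denotes an average over one pool.

**Lemma 1.** *For integrable $Y$:*

1. *If $P\ge\mathcal N(Y)$, then $\mathbb E\|\bar Y-\mathbb E_qY\|\le2c_0$.*
2. *For $a\ge1$, $\mathcal N(Y/a)\le\mathcal N(Y)/a^2$.*
3. *For $\alpha\in(1,2]$, $\mathcal N(Y)\le(c_0^{-2}\mathbb E_q\|Y\|^\alpha)^{1/(\alpha-1)}$.*

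*Proof.* Split $Y$ according to whether $\|Y\|\le P$. The first part has second moment at most $Pc_0^2$, so it contributes at most $c_0$ to the mean error. The second part has first moment at most $c_0^2$, so it contributes at most $2c_0^2$.

The other two claims follow from
$$
\min\left\{\frac{(y/a)^2}{t/a^2},\frac ya\right\}\le\min\left\{\frac{y^2}t,y\right\}\le\frac{y^\alpha}{t^{\alpha-1}}.\qquad\square
$$

**Lemma 2.** *Fix $D\le\Delta$ and $\theta,\theta'\in\Theta(D)$ with $\|\theta-\theta'\|\le\ell$. Let $e=y-\nabla\mathcal L(\theta)$, where $y$ is computed by (2) from a fresh pool. Then, for every $A\in\mathcal A_r$,*
$$
\mathbb E\min\{1,\|Ae\|/\gamma\}\le32c_0.
$$

*Proof.* Since $\nabla p_\theta=\nabla p_0/Z-p_\theta\nabla\log Z$, we have $e=\xi+U/V$. Here $\xi$ is the error of the data average, and
$$
U=\frac1b\sum_i\frac{\nabla p_\theta(\tilde z_i)}{p_{\theta'}(\tilde z_i)},\qquad V=\frac1b\sum_i\frac{p_\theta(\tilde z_i)}{p_{\theta'}(\tilde z_i)}.
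$$
The choice of $b$ gives $\mathbb E\|A\xi\|\le\tau/\sqrt b\le c_0\gamma$.

Let $\mathcal E$ be the event that both $\bar w_\theta$ and $\bar w_{\theta'}$ lie in $[1/2,3/2]$. By Lemma 1 and Markov's inequality, $\Pr(\mathcal E^c)\le8c_0$. Given the pool, the means of $U$ and $V$ are $\overline{\nabla w_\theta}/\bar w_{\theta'}$ and $\bar w_\theta/\bar w_{\theta'}$. For any function $\phi$,
$$
\mathbb E\big[\mathbf 1_{\mathcal E}\|\phi(\tilde z_1)\|^2\big]=\mathbb E\left[\mathbf 1_{\mathcal E}\frac{\overline{w_{\theta'}\|\phi\|^2}}{\bar w_{\theta'}}\right]\le2\int\|\phi\|^2p_{\theta'}.\tag{8}
$$
The right side does not involve $q$.

On $\mathcal E$, the conditional mean of $V$ is at least $1/3$. By (8), Assumption 2 and Chebyshev's inequality,
$$
\Pr(\mathcal E,\ V<1/4)\le144\cdot4/b\le c_0.
$$
Since $\mathbb E_q\nabla w_\theta=0$, Lemma 1 and (8) also give
$$
\mathbb E[\mathbf 1_{\mathcal E}\|AU\|]\le2\,\mathbb E\|A\overline{\nabla w_\theta}\|+\sqrt{2\tau^2/b}\le(4+\sqrt2)c_0\gamma.
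$$
The quantity in the lemma is therefore at most $9c_0+c_0+4(4+\sqrt2)c_0\le32c_0$. $\square$

For a unit vector $u$, define
$$
f_u(e)=\begin{cases}\min\{1,|\langle u,e\rangle|/\gamma\},&\|e\|\le\gamma\sqrt r,\\1,&\text{otherwise.}\end{cases}
$$
Lemma 2, applied to $u^\top$ and to $r^{-1/2}I$, gives $\mathbb Ef_u(e)\le0.064$.

**Lemma 3.** *For i.i.d. vectors $e_1,\dots,e_J$ with any law and $J\ge400r$,*
$$
\mathbb E\sup_u\frac1J\sum_jf_u(e_j)\le\sup_u\mathbb Ef_u(e_1)+0.1.
$$

*Proof.* By symmetrization, the excess is at most $\frac2J\mathbb E\sup_u\sum_j\varepsilon_jf_u(e_j)$, where the $\varepsilon_j$ are independent random signs. Terms with $\|e_j\|>\gamma\sqrt r$ do not depend on $u$ and have mean zero. The other terms are $1/\gamma$-Lipschitz functions of $\langle u,e_j\rangle$. The Rademacher contraction inequality bounds the excess by
$$
\frac2{J\gamma}\mathbb E\Big\|\sum_j\varepsilon_je_j\mathbf 1\{\|e_j\|\le\gamma\sqrt r\}\Big\|\le2\sqrt{r/J}\le0.1.\qquad\square
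$$

We also use McDiarmid's inequality in the following form. If changing one of $J$ independent arguments changes a function by at most $1/J$, then the function exceeds its mean by more than $0.1$ with probability at most $e^{-J/50}$.

**Cost.** Call the iterations with a common value of $D$ a *stage*. There are $S$ stages, each with at most $513\kappa$ iterations. An iteration makes $2mb$ gradient evaluations, and $\sum_{s<S}1/\Delta_s\le2/\epsilon$. This gives (4).

The rounding error is at most $\eta/2$, so each move has length at most $3\eta/2$. The path length of a stage is therefore at most
$$
768\kappa\eta=48\sqrt{D/\mu}.\tag{9}
$$
Hence a stage uses at most $1+48\sqrt{D/\mu}/\ell$ anchors. The method fills at most $k$ pools per anchor and at most $m$ per iteration. Also $N(D)\ge1$, because $\mathbb E_q\min\{w_\theta^2,w_\theta\}\ge\mathbb E_q[w_\theta-1/4]=3/4$. Thus $P(D)\le2N(D)$, and (5) follows.

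**Descent.** Call an iteration *accurate* if $\|v-\nabla\mathcal L(\theta)\|\le3\gamma$. Consider an accurate iteration with $\theta\in\Theta(D)$.

If $\|v\|\le13\gamma$, then $\|\nabla\mathcal L(\theta)\|\le\sqrt{\mu D}$, and the PL condition gives $\theta\in\Theta(D/2)$.

If $\|v\|>13\gamma$, smoothness shows that the proposed move changes $\mathcal L$ by at most
$$
-\eta(\|v\|-3\gamma)+\frac\eta2(\|v\|+3\gamma)+\frac98L\eta^2\le-\frac{\gamma^2}{2L}=-\frac D{512\kappa}.
$$
Starting from $\Theta(D)$, at most $\lfloor512\kappa\rfloor$ such decreases are possible. A stage of accurate iterations therefore ends with $\|v\|\le13\gamma$. It follows that the invariant $\theta,\theta'\in\Theta(D)$ holds until the first inaccurate iteration.

**Accuracy of the pools.** For the analysis, draw all $k$ pools when they are opened. This does not change the law of the run. Condition on the history at that time, and suppose $\theta'\in\Theta(D)$.

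Let $\mathcal G$ be the set of points of $\theta'+(\eta/\sqrt d)\mathbb Z^d$ that lie in $\Theta(D)$ and within distance $\min\{\ell,768\kappa\eta\}$ of $\theta'$. Their lattice cubes fit in a ball of radius $769\kappa\eta$. The unit ball has volume at most $(2\pi e/d)^{d/2}$, so $|\mathcal G|\le(3200\kappa)^d$.

For fixed $\theta\in\mathcal G$, let $e_j$ be the error of one estimate from pool $j$, and set
$$
\Psi(\theta)=\sup_u\frac1k\sum_{j=1}^k\mathbb E[f_u(e_j)\mid\text{pool }j].
$$
Jensen's inequality and Lemmas 2 and 3 give $\mathbb E\Psi(\theta)\le0.164$. Changing one pool changes $\Psi(\theta)$ by at most $1/k$. Hence
$$
\Pr\Big(\max_{\theta\in\mathcal G}\Psi(\theta)>0.264\Big)\le(3200\kappa)^de^{-k/50}\le e^{-\Lambda}.\tag{10}
$$

**Accuracy of an iteration.** Suppose that all earlier iterations were accurate and that the event in (10) did not occur for the current pools. By (9) and the invariant, the current point $\theta$ belongs to $\mathcal G$.

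Condition on the pools and the history. The errors $e_j=y_j-\nabla\mathcal L(\theta)$, $j\le m$, are then i.i.d., and $\sup_u\mathbb Ef_u(e_1)=\Psi(\theta)\le0.264$. By Lemma 3 and McDiarmid's inequality, with probability at least $1-e^{-\Lambda}$,
$$
\sup_u\frac1m\sum_jf_u(e_j)\le0.464<\frac12.\tag{11}
$$
In that case, for every $u$, more than half of the $e_j$ satisfy $|\langle u,e_j\rangle|\le\gamma$. The objective in (3) is thus at most $\gamma$ at $\nabla\mathcal L(\theta)$, and hence also at $v$. For each $u$, the two majorities share an index. This gives $\|v-\nabla\mathcal L(\theta)\|\le2\gamma$.

When $r=1$, (11) also shows that more than half of the $y_j$ are within $\gamma$ of $\nabla\mathcal L(\theta)$. One may then replace (3) by any $y_j$ that has a majority of the estimates within distance $2\gamma$, as in Nemirovski & Yudin (1983). Its error is at most $3\gamma$, which suffices.

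There are at most $513\kappa S$ iterations, and they use at most as many anchors. The probability that some iteration is inaccurate is therefore at most $1026\kappa Se^{-\Lambda}=\delta$. Otherwise the output lies in $\Theta(\Delta_S)\subseteq\Theta(\epsilon)$.

**Expected gap.** By (9), every run ends within distance $O(\sqrt{\Delta/\mu})$ of $\theta_1$. Since $\|\nabla\mathcal L(\theta_1)\|^2\le2L\Delta$, smoothness bounds the final gap by $O(\kappa\Delta)$. The expected gap is at most $\epsilon+O(\delta\kappa\Delta)$. $\square$

### A.2 Proof of Corollary 1

Lemma 1 gives $N(D)\le N_0+N_\epsilon\epsilon/D$ for $\epsilon\le D\le\Delta$. Summing geometric series,
$$
\sum_{s<S}\left(1+\frac{\sqrt{\Delta_s/\mu}}\ell\right)N(\Delta_s)=O\left(N_0\left(S+\frac{\sqrt{\Delta/\mu}}\ell\right)+N_\epsilon\left(1+\frac{\sqrt{\epsilon/\mu}}\ell\right)\right).
$$
Now apply Theorem 1 with $m=\widetilde O(r)$ and $k=\widetilde O(d)$. The bound on $N_\epsilon$ is the third claim of Lemma 1. $\square$

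### A.3 Proof of Corollary 2

Let $g_\theta\ge c_g$ and $\|\nabla Z\|\le C_g$. Then $Z\ge c_g$ and $\mathcal L$ is smooth, so Assumption 1 holds.

Put $H^2=C_g^2+\zeta_g^2$ and $\ell=c_g/(2H)$. Take $\|\theta-\theta'\|\le\ell$, and write $Z=Z(\theta)$ and $Z'=Z(\theta')$. Since $\mathbb E_q\|\nabla g\|^2\le H^2$ at every parameter, integrating along the segment gives $\mathbb E_q(g_\theta-g_{\theta'})^2\le c_g^2/4$. In particular $Z'\le3Z/2$, and
$$
\int\frac{p_\theta^2}{p_{\theta'}}=\frac{Z'}{Z^2}\left(2Z-Z'+\mathbb E_q\frac{(g_\theta-g_{\theta'})^2}{g_{\theta'}}\right)\le1+\frac38\le2.
$$

The identity $Z\nabla w_\theta=(\nabla g_\theta-\nabla Z)-(g_\theta-Z)\nabla\log Z$ gives
$$
\mathbb E_q\|\nabla w_\theta\|^2\le\frac2{Z^2}\left(\zeta_g^2+\frac{C_g^2}{c_g^2}\sigma_g^2\right).\tag{12}
$$
Since $w_{\theta'}\ge c_g/Z'$, it follows that $\int\|\nabla p_\theta\|^2/p_{\theta'}=O(\zeta_g^2+\sigma_g^2)$.

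For a second bound, use $\nabla p_\theta=\nabla p_0/Z-p_\theta\nabla\log Z$ to get
$$
\int\frac{\|\nabla p_\theta\|^2}{p_{\theta'}}\le\frac{2Z'H^2}{c_gZ^2}+\frac{4C_g^2}{c_g^2}=O(1+\zeta_g^2).
$$
Assumption 2 thus holds with $\tau^2=O(\min\{1,\sigma_g^2\}+\zeta_g^2+\zeta_h^2)$.

We also have $\mathbb E_qw_\theta^2\le1+\sigma_g^2/c_g^2$ and $\mu D\le L\Delta=O(1)$. Lemma 1 and (12) then give
$$
N(D)=O\left(1+\frac{\zeta_g^2}{\mu D}+\frac{\sigma_g^2}{\mu D}\right).
$$
In (5), use the first entry of the minimum for the first two summands, and the better entry for the third. Summing over $s$ and adding (4) completes the proof. $\square$

### A.4 Proof of Theorem 2

The proof is an Assouad-type argument with one rare event per coordinate.

**Construction.** Set
$$
\lambda=1600\epsilon,\qquad\nu^2=2\lambda/\mu,\qquad M=\left\lfloor\big(\sigma/(114\sqrt{\mu\epsilon})\big)^{\alpha/(\alpha-1)}\right\rfloor.
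$$
Choose $c$ so that $\lambda\le c_0^2/12$. Let $q$ be uniform on $[0,1]$, and let $\theta_1=0$. The only data point is $0$, and $p_0(0;\theta)=e^{-\mu\|\theta\|^2}$.

Divide $(0,1]$ into $d$ groups of $M$ equal cells. Independently for each group $j$, choose a uniform cell $H_j$ and a uniform sign $s_j$. Put
$$
p_0(x;\theta)=1+\lambda M\big(2+s_j\sin(\sqrt d\,\theta^{(j)}/\nu)\big)\qquad\text{for }x\in H_j,
$$
where $\theta^{(j)}$ is the $j$th coordinate. On the other cells, put $p_0=1$. Then
$$
Z=1+\frac\lambda d\sum_j\big(2+s_j\sin(\sqrt d\,\theta^{(j)}/\nu)\big).
$$

**Assumptions.** We have $1\le Z\le1+3\lambda$, $\|\nabla Z\|\le\lambda/\nu$ and $\|\nabla^2Z\|\le\mu/2$. Hence $\|\nabla^2\log Z\|\le\mu$, and $\mathcal L$ is $\mu$-strongly convex and $3\mu$-smooth. The initial gap is at most $(\lambda/\nu)^2/(2\mu)=400\epsilon$. Conditions (J) hold because $g_\theta\ge1$ almost surely and $g_\theta,\nabla g_\theta$ are bounded on $(0,1]$.

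The inequality $(1+a)^2/(1+a')\le1+a^2/a'$ gives, for all $\theta,\theta'$,
$$
\int p_\theta^2/p_{\theta'}\le(1+3\lambda)(1+9\lambda)\le2.
$$
For a unit vector $u$, we have $\int\langle u,\nabla p_0(\cdot;\theta)\rangle^2/p_0(\cdot;\theta')\le\lambda/\nu^2$. Therefore
$$
\int\langle u,\nabla p_\theta\rangle^2/p_{\theta'}\le2(1+3\lambda)\lambda/\nu^2+4\lambda^2/\nu^2\le2\mu.
$$
Averaging over the coordinate directions handles $A=d^{-1/2}I$.

Outside $\bigcup_jH_j$ we have $\|\nabla w_\theta\|\le\lambda/\nu$. This union has probability $1/M$, and conditionally on it, $A\nabla w_\theta$ has $L^2$ norm at most $3M\lambda/\nu$. Hence
$$
\mathbb E_q\|A\nabla w_\theta\|^\alpha\le(4\lambda/\nu)^\alpha M^{\alpha-1}\le\sigma^\alpha.
$$
Finally, splitting at $p_0=2$ gives $\mathbb E_q\min\{w_\theta^2/t,w_\theta\}\le4/t+6\lambda$. Thus $N_0\le8/c_0^2$.

**Error.** Suppose the algorithm makes at most $dM/16$ evaluations. Evaluations outside $H_j$ do not depend on $s_j$, and they reveal nothing about $H_j$ except that it was missed. So the first $M/4$ queries in group $j$ hit $H_j$ with probability at most $1/4$. At most $d/4$ groups receive more queries than this. In expectation, at least $d/2$ of the cells $H_j$ are therefore never hit.

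The signs of these cells remain uniform given the transcript. Let $\hat\theta$ be the output, and let $\varphi$ be the fraction of coordinates with $s_j\hat\theta^{(j)}\ge0$. Then $\mathbb E\varphi\ge1/4$, and so $\Pr(\varphi\ge1/8)\ge1/7$.

At the minimizer, $t_j=\sqrt d\,\theta^{(j)}/\nu$ satisfies $t_j=-s_j\cos(t_j)/(4Z)$. This implies $|t_j|\le1/4$, and then $s_jt_j\le-1/5$. By strong convexity,
$$
\mathcal L(\hat\theta)-\mathcal L^*\ge\frac\mu2\cdot\frac{\varphi\nu^2}{25}=64\varphi\epsilon.
$$
The gap is thus at least $8\epsilon$ with probability at least $1/7$ for a random member of the family, and hence for some fixed member. The stated budget is at most $dM/16$, since $\lfloor a\rfloor\ge a/2$ for $a\ge1$. $\square$

### A.5 Proof of Theorem 3

We combine a hidden path, in the spirit of Vavasis (1993) and Bubeck & Mikulincer (2020), with rarely revealed gradients as in Arjevani et al. (2023). The path passes through $K$ rooms. The slope that leads to the exit of each room is visible only on a rare set of samples.

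**Construction.** Let $K\ge16$. Let $\mathcal U$ be a set of at least $K^2M$ unit vectors in $\mathbb R^{d-1}$ with pairwise distances at least 1. Standard sphere packing allows $d=O(\log(KM))$. Choose $u_1,\dots,u_K$ independently and uniformly from $\mathcal U$, and put
$$
u_0=u_{K+1}=0,\qquad z_i=10u_i,\qquad e_i=z_{i-1}+u_i/2,\qquad t_*=4K+5.
$$

Fix a smooth function $\chi$ that equals 0 on $(-\infty,0]$, equals 1 on $[1,\infty)$, and has $\chi'>0$ on $(0,1)$. For $(t,y)\in\mathbb R\times\mathbb R^{d-1}$ and $1\le i\le K$, define
$$
s_i=\chi(t-4i-3),\quad o_i=(1-s_i)e_i+s_iz_i,\quad a_i=\frac{1-s_i}{10}+s_i,\quad\beta_i=\chi\left(2-\frac{\|y-o_i\|}{a_i}\right).
$$
The bump $\beta_i$ is supported in the closed tube $\mathcal T_i=\{(t,y):\|y-o_i\|\le2a_i\}$, on which $\|y\|<13$. With $\beta_0=1$, let
$$
B=\begin{cases}1,&t\le4,\\(1-\chi(t-4i-1))\beta_{i-1}+\chi(t-4i-1)\beta_i,&4i\le t\le4i+4,\ 1\le i\le K,\\\chi(t_*+2-t)\beta_K,&t\ge4K+4.\end{cases}
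$$
The pieces join smoothly. Set
$$
Q=(-t)_+^2+(t-t_*)_+^2+(\|y\|-13)_+^2,\qquad F_0=t(1-2B)+Q.
$$

Let $\omega_1=\chi(15-\|y\|)$, and let $\omega_i=\chi(5-3\|y-z_{i-1}\|)$ for $2\le i\le K+1$. For a small absolute constant $c_2>0$, define
$$
W_i=c_2\,\chi(t-4i)\,\chi(4i+3-t)\,\omega_i(y)\,\|y-e_i\|^2,\qquad F=F_0+\sum_{i=1}^{K+1}W_i.
$$
The $W_i$ are nonnegative and have disjoint supports. They and their first two derivatives are $O(c_2)$. The first two derivatives of $B$ are $O(1)$ and vanish unless $4\le t\le t_*+2$. Hence $F_0$ and $F$ are $O(K)$-smooth.

**The PL condition.** For $1\le i\le K+1$, let $E_i=\{4i+1\le t\le4i+2,\ \omega_i(y)=1\}$. We claim that $\|\nabla F_0\|\ge c_1$ outside $\bigcup_iE_i$, for an absolute constant $c_1>0$. There are three cases.

1. If $t\le5$, then $\partial_tF_0=-1-2(-t)_+$. If $t\ge t_*+1$, then $\partial_tF_0\ge2(t-t_*)-1$. If $\|y\|\ge14$, then $\|\nabla_yF_0\|=2(\|y\|-13)$. Each of these gives the claim.

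2. Suppose $5<t<t_*$ and $t$ lies in no interval $[4i+1,4i+2]$. Then $B$ is a single bump $\beta$, and $|\partial_t\beta|\le C\|\nabla_y\beta\|$. We have $\partial_tF_0=1-2\beta-2t\,\partial_t\beta$ and $\|\nabla_yF_0\|\ge2t\|\nabla_y\beta\|$. Hence $|1-2\beta|\le C\|\nabla F_0\|$. This suffices unless $\beta\in[1/4,3/4]$, in which case $\|\nabla_y\beta\|\ge c$.

3. In the remaining case, $t\in[4i+1,4i+2]$ for some $i\ge2$, and $\|y-z_{i-1}\|>4/3$. There $B=\psi(t)\beta_{i-1}$, where $\psi\in[0,1]$ is nonincreasing and $\beta_{i-1}$ does not depend on $t$. So $\partial_tF_0\ge1-2B$, which suffices if $B\le1/4$. Otherwise $\psi\ge1/4$ and $1/4\le\beta_{i-1}\le\chi(2/3)$, which gives $\|\nabla_yF_0\|\ge c$.

Choose $c_2$ so that $\|\nabla W_i\|\le c_1/2$. Then $\|\nabla F\|\ge c_1/2$ outside $\bigcup_iE_i$.

On $E_i$, every term of $\nabla_yF_0$ has nonnegative inner product with $y-e_i$. Indeed:

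- The bump $\beta_i$, if present, is centered at $e_i$.
- The bump $\beta_{i-1}$ varies only where $\|y-z_{i-1}\|\ge1>\|e_i-z_{i-1}\|$.
- The function $Q$ varies in $y$ only where $\|y\|\ge13>\|e_i\|$.

Since $\nabla W_i=(0,2c_2(y-e_i))$ on $E_i$, we obtain $\|\nabla F\|\ge c_2/5$ there unless $\|y-e_i\|\le1/10$.

On this last part of $E_i$ we have $B=1$. If $i\le K$, then $\partial_tF=-1$. If $i=K+1$, then
$$
F=-t_*-\tfrac14+(t-t_*-\tfrac12)^2+c_2\|y-z_K\|^2.\tag{13}
$$
The function $F$ is coercive and has exactly one critical point, so its minimum is $F^*=-t_*-1/4$.

Case 1 gives $Q\le C(1+\|\nabla F\|^2)$ everywhere, and the definition of $F$ gives $F-F^*\le CK+2Q$. Outside the region of (13), we have shown that $\|\nabla F\|\ge c$. Inside it, $F-F^*\le C\|\nabla F\|^2$. Hence, for an absolute constant $C_1$,
$$
F-F^*\le C_1K\|\nabla F\|^2\qquad\text{on }\mathbb R^d.
$$

**The model.** Put $\lambda=4\epsilon/K$ and $\nu^2=\lambda/(2C_1K\mu)$. The function $\lambda F(\theta/\nu)$ is $\mu$-PL and $O(K^2\mu)$-smooth, so we may take $K=\lfloor c\sqrt\kappa\rfloor$. Its gap at $\theta_1=0$ is at most $20\epsilon$.

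Let $q$ be uniform on $[0,1]$. Divide $(0,1]$ into $M$ equal cells, and choose cells $H_1,\dots,H_K$ uniformly, independently of each other and of the $u_i$. With $V_i(\theta)=e^{\lambda W_i(\theta/\nu)}-1$, set
$$
p_0(x;\theta)=1+M\sum_{i=1}^KV_i(\theta)\mathbf 1\{x\in H_i\}\quad(x>0),\qquad p_0(0;\theta)=e^{-\lambda(F_0+W_{K+1})(\theta/\nu)}.
$$
The only data point is $0$. Because the $W_i$ have disjoint supports, $\mathcal L(\theta)=\lambda F(\theta/\nu)$.

We have $0\le V_i\le C$ and $\|\nabla V_i\|\le C\lambda/\nu=O(\sqrt{\mu\epsilon})$. So (J) holds with $c_g=1$, $C_g=O(\sqrt{\mu\epsilon})$, $\sigma_g^2=O(M)$, $\zeta_g^2=O(M\mu\epsilon)$ and $\zeta_h=0$. By (12) and Lemma 1, $N(D)=O(M)$ for $D\ge\epsilon$.

The Fisher information vanishes where all $V_i=0$. Where $V_i>0$, its trace is at most $\|\nabla V_i\|^2/V_i$. Since $V_i$ is nonnegative and $O(\lambda/\nu^2)$-smooth, this ratio is $O(K\mu)$. Assumption 2 therefore holds with $\ell=0$ and $\tau^2\le CL$.

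**Information available to the algorithm.** We use two facts about the tubes.

(a) For a fixed point and fixed $u_{j-1}$, at most one value of $u_j$ puts the point in $\mathcal T_j$. This is because distinct values give centers at distance at least $(1-s_j)/2+10s_j>4a_j$.

(b) Suppose a point lies outside $\mathcal T_j$ for all $j\ge i$, where $i\le K$. Then $\beta_j$ and $W_{j+1}$ vanish near it for all $j\ge i$. An evaluation there depends only on $(u_j,H_j)_{j<i}$ if $x\notin H_i$, and only on $(u_j,H_j)_{j\le i}$ otherwise. Moreover $B=0$ at this point if $t\ge4i+2$. Hence $F\ge-(4i+2)$ and $F-F^*\ge4(K-i)$.

Consider a simulated oracle with a counter $i$, initially 1. It answers each query by the formulas in (b), as if $\theta/\nu$ lay outside $\mathcal T_j$ for all $j\ge i$. If $x\in H_i$, it also reveals $(u_i,H_i)$ and increments $i$. It stops if $i$ exceeds $K$.

Call a query, or the final output, *lucky* if its point $\theta/\nu$ lies in $\mathcal T_j$ for some $j$ at least the current counter. The real and simulated runs agree until the first lucky query.

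Suppose the algorithm makes $T\le KM/32$ evaluations. In the simulation, the unrevealed $u_j$ remain independent and uniform. By (a), a lucky point occurs with probability at most $K(T+1)/|\mathcal U|\le1/4$.

Let $I$ be the number of increments. Once the counter reaches a value, it leaves that value within $M/2$ queries with conditional probability at most $1/2$. At most $2T/M$ increments take longer. Therefore
$$
\mathbb EI\le\tfrac12(\mathbb EI+1)+2T/M,\qquad\text{and so}\qquad\mathbb E[I+1]\le2+K/8\le K/4.
$$
By Markov's inequality, with probability at least $1/4$ we have $I+1\le K/2$ and no lucky point. By (b), the output then has gap at least $2K\lambda=8\epsilon$. Averaging over the family yields a member on which the algorithm fails. $\square$

### A.6 Proof of Proposition 1

Here $\mathcal L''=1$, so $L=\mu=1$ and $d=r=1$. With $a=\theta-\theta'$, Gaussian integration gives
$$
\int p_\theta^2/p_{\theta'}=e^{a^2},\qquad\int(\nabla p_\theta)^2/p_{\theta'}=(1+a^2)e^{a^2}.
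$$
Assumption 2 thus holds with $\ell=1/2$ and $\tau^2=\max\{2,\hat s^2\}$.

Under $p_\theta$, the variable $\xi=x-\theta$ is standard normal, and
$$
\nabla w_\theta=\xi w_\theta,\qquad\log w_\theta=(\theta-\theta_q)^2/2+(\theta-\theta_q)\xi.
$$
Let $t=\sqrt{\log(C/\epsilon)}$ and $M=e^{R^2/2+Rt}$, so that $w_\theta\le M$ whenever $|\xi|\le t$. Take $D\ge\epsilon$ and $Y=16\nabla w_\theta/\sqrt D$. Splitting at $|\xi|=t$ gives
$$
\mathbb E_q\min\{Y^2/P,|Y|\}\le\frac{256M}{DP}+\frac{16e^{-t^2/2}}{\sqrt D},\qquad\mathbb E_q\min\{w_\theta^2/P,w_\theta\}\le\frac MP+2e^{-t^2/2}.
$$
For a large enough absolute constant $C$, both tail terms are at most $c_0^2/2$. Hence $N(D)=O(M+M/D)$, and Theorem 1 gives the stated counts. $\square$
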